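# A Bound and a Criterion for the Single-Parameter Description of "Complex" Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla showed that the eigenvalues of a Gaussian ensemble with arbitrary means and variances obey Dyson's equation along one family of curves in parameter space. She proposed that a single parameter $\Lambda$ therefore fixes the local statistics. We first resolve her equation into one exact equation for each off-diagonal element. We then prove that the natural extension of $\Lambda$ bounds the change of smooth local statistics, linearly and uniformly in the matrix size $N$ and the energy scale. This holds for every independent perturbation with independent entries, Gaussian or not, provided the initial matrix has an independent diagonal with regular densities. Finally, for centered Gaussian ensembles with standard normal diagonal and off-diagonal variances $O(N^{-2})$, we prove that the local statistics are those of a Brownian ensemble if and only if the variance profile is asymptotically constant in $\ell^1$.

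---

A random matrix model of a disordered or chaotic system has many parameters, and one would like to know how many of them the spectrum feels. Let $H$ be an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix. Suppose its real components $H_{kl;\alpha}$, $k\le l$, are independent Gaussians with means $b_{kl;\alpha}$ and variances $s_{kl;\alpha}$. Here $1\le\alpha\le\beta$ off the diagonal and $\alpha=1$ on it. The main result of Shukla [1] is that along the curves

$$\frac{ds_{kl;\alpha}}{dY}=1+\delta_{kl}-2\gamma s_{kl;\alpha},\qquad \frac{db_{kl;\alpha}}{dY}=-\gamma b_{kl;\alpha},\tag{1}$$

a symmetric function $F$ of the eigenvalues satisfies Dyson's equation [2]:

$$\frac{d}{dY}\mathbb E F=\mathbb E\sum_n\Big(\partial_n^2+\sum_{m\ne n}\frac{\beta}{\lambda_n-\lambda_m}\partial_n-\gamma\lambda_n\partial_n\Big)F .\tag{2}$$

From this, [1] infers that the local statistics are those of a Brownian ensemble with parameter $\Lambda=(Y-Y_0)/D^2$, where $D$ is the mean spacing. If small off-diagonal variances are added to a diagonal ensemble with $D\asymp1/N$, this $\Lambda$ is, to leading order, proportional to their sum. The idea has been developed widely [3], and recent versions also require certain constants of evolution to agree [4]. Eq. (2), however, compares only ensembles that lie on the same curve (1).

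The closest rigorous results also concern perturbations of constant variance. Landon, Sosoe and Yau [5] obtain Wigner–Dyson statistics from regular initial data when $\Lambda$ grows like a power of $N$. For initial matrices with a random diagonal, von Soosten and Warzel [6] prove stability under a GOE or GUE perturbation when $\Lambda\le N^{-c}$. Cipolloni, Erdős and Henheik [7] prove local laws for an arbitrary matrix plus a multiple of a Wigner matrix. For general profiles, the global density of a perturbed diagonal matrix is treated in [8], and the formal virial expansion of [9] indicates that level correlations depend on the profile.

We show that $\Lambda$ remains valid, as an upper bound, away from the curves (1) and without Gaussianity. Compared with [6], our bound allows any variance profile, needs only two moments, and loses no power or logarithm of $N$. It asks for more regularity of the diagonal, and it compares laws rather than individual spectra. We also determine exactly when the Brownian description holds for centered Gaussian perturbations of a standard normal diagonal with variances $O(N^{-2})$. The tools we borrow are spectral averaging [10], Minami's estimate [11] as extended by Graf and Vaghi [12], and Lindeberg's replacement method.

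Section I gives the equation for one matrix element and the general bound. Section II recovers eq. (2). Section III gives the criterion, and section IV two applications. We conclude in section V. The auxiliary estimates are proved in the appendices.

## I. EIGENVALUE STATISTICS UNDER A GENERAL PERTURBATION

### A. The Change of a Spectral Function

Write $H=U\,\mathrm{diag}(\lambda)\,U^*$. Let $F$ be a symmetric $C^2$ function with bounded second derivatives. Then $F(\lambda(H))$ is $C^2$ in $H$ [13]. When the spectrum is simple, its second derivative in a Hermitian direction $Q$ is

$$\partial_Q^2F=\sum_{m,n}\tilde Q_{mm}\tilde Q_{nn}\,\partial_m\partial_nF+2\sum_{m<n}|\tilde Q_{mn}|^2\,\frac{\partial_mF-\partial_nF}{\lambda_m-\lambda_n},\qquad \tilde Q=U^*QU.\tag{3}$$

### B. The Evolution Equation for One Matrix Element

**Theorem 1.** *In the Gaussian ensemble above, with positive variances, every pair $k<l$ satisfies*

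$$\Big(\sum_\alpha\frac{\partial}{\partial s_{kl;\alpha}}-2\frac{\partial^2}{\partial b_{kk}\partial b_{ll}}\Big)\mathbb EF=\mathbb E\sum_{m<n}|U_{km}U_{ln}-U_{lm}U_{kn}|^2\,\mathcal C_{mn}F,\tag{4}$$

*where $\mathcal C_{mn}=\beta(\lambda_m-\lambda_n)^{-1}(\partial_m-\partial_n)-2\partial_m\partial_n$.*

*Proof.* The left side is the mean of $\big(\frac12\sum_\alpha\partial^2_{H_{kl;\alpha}}-2\partial_{H_{kk}}\partial_{H_{ll}}\big)F$. This operator is a multiple of the classical $2\times2$ Cayley operator. Put $x_n=U_{kn}$ and $y_n=U_{ln}$. For the directions $H_{kk}$, $H_{ll}$, $H_{kl;1}$, $H_{kl;2}$, the entries $\tilde Q_{mn}$ are respectively

$$\bar x_mx_n,\qquad \bar y_my_n,\qquad \bar x_my_n+\bar y_mx_n,\qquad i(\bar x_my_n-\bar y_mx_n).$$

Insert these in (3) and its polarization. For both values of $\beta$, the symmetrized coefficient of $\partial_m\partial_nF$, for each ordered pair $(m,n)$, is

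$$2\,\mathrm{Re}(\bar x_my_mx_n\bar y_n)-|x_my_n|^2-|y_mx_n|^2=-|x_my_n-y_mx_n|^2 .$$

The coefficient of the divided difference is $\beta|x_my_n-y_mx_n|^2$. ∎

Eq. (4) contains no term $\partial_n^2F$, and its weights are the determinants that Minami's estimate controls. This is the reason to expect a bound independent of the energy scale.

### C. The Complexity Parameter of a Perturbation

Call a probability density $p$ *$\kappa$-regular* if it is Lipschitz, $|p'|\le\kappa^2$ and $\int|p'|\le\kappa$. Such a density satisfies $p\le\kappa/2$. A normal density of variance $s$ is $s^{-1/2}$-regular.

For real $f\in C_c^\infty(\mathbb R)$, an energy $E$ and a scale $\eta>0$, put

$$T(H)=\sum_ng(\lambda_n),\qquad g(\lambda)=f\Big(\frac{\lambda-E}{\eta}\Big).\tag{5}$$

As $f$ varies, the averages $\mathbb Ee^{iT}$ determine the law of the rescaled spectrum. Below, $C_f$ denotes a constant that depends only on $f$, and $\|\Phi\|=\sup|\Phi'|+\sup|\Phi''|$.

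**Theorem 2.** *Let $H$ be a random Hermitian matrix whose diagonal entries are independent of each other and of the off-diagonal part. Suppose $H_{kk}$ has a $\kappa_k$-regular density. The off-diagonal part is arbitrary. Let $W$ be Hermitian and independent of $H$, with independent entries of finite variance on and above the diagonal. Put*

$$\Lambda(W)=\sum_{k\le l}\Big(\kappa_k\kappa_l\,\mathrm{Var}\,W_{kl}+\sqrt{\kappa_k\kappa_l}\,|\mathbb EW_{kl}|\Big).\tag{6}$$

*Then for all $N$, $E$, $\eta$ and all $\Phi\in C^2(\mathbb R)$ with $\|\Phi\|<\infty$,*

$$\big|\mathbb E\,\Phi(T(H+W))-\mathbb E\,\Phi(T(H))\big|\le C_f\,\|\Phi\|\,\Lambda(W).\tag{7}$$

### D. The Estimate for One Matrix Element

Fix all entries of a Hermitian matrix except $v_1=H_{11}$, $v_2=H_{22}$ and $h=H_{12}$. Let $p_j$ be $\kappa_j$-regular, and define

$$M(h)=\iint\Phi(T)\,p_1(v_1)p_2(v_2)\,dv_1dv_2 .$$

The Fourier representation of $g$ shows that $T$ is smooth in $H$ with bounded derivatives, so $M$ is $C^2$.

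**Proposition.** *Along every unit direction in the $h$-plane,*

$$|M'|\le C_f\|\Phi\|\sqrt{\kappa_1\kappa_2},\qquad |M''|\le C_f\|\Phi\|\,\kappa_1\kappa_2 .\tag{8}$$

*The suprema in $\|\Phi\|$ may be restricted to the values taken by $T$ as $v_1,v_2,h$ vary.*

We need four relations. The first is spectral averaging (Appendix A). If $v_j(\mu)$ is the value of $v_j$ that makes $\mu$ an eigenvalue, then

$$\int dv_j\sum_n|U_{jn}|^2\,\Theta(\lambda_n,v_j)=\int d\mu\,\Theta(\mu,v_j(\mu)).\tag{9}$$

For the second, let $\hat H$ be the matrix with sites 1 and 2 removed, and let $R$ be the $(N-2)\times2$ block coupling it to them. Put

$$\Sigma(\mu)=\mu+R^*(\hat H-\mu)^{-1}R,\qquad c=h-\Sigma_{12}(\mu).$$

By Schur's formula, when $c\ne0$, a real $\mu\notin\mathrm{spec}\,\hat H$ is an eigenvalue exactly on the hyperbola

$$v=v(\mu,u)=\big(\Sigma_{11}(\mu)+|c|u,\ \Sigma_{22}(\mu)+|c|/u\big),\qquad u\in\mathbb R\setminus\{0\}.\tag{10}$$

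With $\zeta_n=\bar U_{1n}U_{2n}$, we have (Appendix A)

$$\iint dv\sum_n\zeta_n\,\Theta(\lambda_n,v)=-\int d\mu\int du\,\frac{\bar c}{u}\,\Theta(\mu,v(\mu,u)).\tag{11}$$

The same identity holds with $\zeta_n$ and $-\bar c/u$ replaced by their real parts, or by their moduli.

Third, if $T_u$ denotes the value of $T$ at the point (10), then (Appendix B)

$$\int_0^\infty|T_u-T_{-u}|\,\frac{du}u\le C_f.\tag{12}$$

Fourth, let $A$ be the upper left $2\times2$ block of $\mathrm{Im}(H-z)^{-1}$, where $z=E+i\eta$. Then (Appendix C)

$$\iint\sqrt{A_{11}A_{22}\det A}\;dv_1dv_2\le\pi^2 .\tag{13}$$

This strengthens Minami's estimate, in which the integrand is $\det A$.

*Proof of the Proposition.* After conjugation by a diagonal unitary matrix, we may take $h=h_0+t$ with $t$ real. Then $\partial_tT=2\sum_ng'(\lambda_n)\,\mathrm{Re}\,\zeta_n$. By (9), the mean of $\sum_n|g'(\lambda_n)||U_{jn}|^2$ is at most $\kappa_j\|f'\|_1/2$. Cauchy–Schwarz gives the first bound.

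For the second bound we may assume $p_j\in C_c^\infty$. Indeed, a slow cutoff, mollification and normalization approximate $p_j$ in $L^1$ by $(\kappa_j+o(1))$-regular densities, and a bound on second differences of $M$ passes to the limit. By (11),

$$M'(t)=-2\int g'(\mu)\,(\mathrm{Re}\,c)\,J\,d\mu,\qquad J=\int p_1p_2\,\Phi'(T_u)\,\frac{du}u,\tag{14}$$

with the densities evaluated at (10). For $c\neq0$, the $u$-integral runs over a compact subset of $\mathbb R\setminus\{0\}$, locally uniformly in $t$. Differentiating at fixed $\mu$ and $u$ gives

$$\partial_t\big[(\mathrm{Re}\,c)J\big]=J+\mathrm{Re}\,c\int\partial_t(p_1p_2)\,\Phi'(T_u)\frac{du}u+\mathrm{Re}\,c\int p_1p_2\,\Phi''(T_u)\,\partial_tT_u\frac{du}u .\tag{15}$$

*First term.* Splitting at $x=1/\kappa$ shows that a $\kappa$-regular density satisfies

$$\int_0^\infty|p(a+x)-p(a-x)|\,\frac{dx}x\le3\kappa\qquad\text{for every }a.$$

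Pair $u$ with $-u$ in $J$ and change the three factors one at a time. The last inequality and (12) give $|J|\le C_f\|\Phi\|\kappa_1\kappa_2$.

*Second term.* Since $\big|\partial_t|c|\big|\le1$, its modulus is at most

$$\|\Phi\|\,|c|\int\big(|p_1'|p_2+u^{-2}p_1|p_2'|\big)\,du\le\|\Phi\|\kappa_1\kappa_2 .$$

Here we used $v_1$ and $v_2$, respectively, as integration variables.

*Third term.* At the point (10), $\mu=\lambda_m$ is a simple eigenvalue, and $|c|u\,U_{1m}+c\,U_{2m}=0$ with both components nonzero. The $t$-derivative of the $2\times2$ block of $H$, at fixed $\mu$ and $u$, is therefore

$$\begin{pmatrix}u\,\mathrm{Re}\,c/|c|&1\\1&\mathrm{Re}\,c/(u|c|)\end{pmatrix}=\begin{pmatrix}-\mathrm{Re}\,\zeta_m/|U_{1m}|^2&1\\1&-\mathrm{Re}\,\zeta_m/|U_{2m}|^2\end{pmatrix}.$$

Let $Z_{mn}$ be its quadratic form at $(U_{1n},U_{2n})$, so that $\partial_tT_u=\sum_ng'(\lambda_n)Z_{mn}$. With $x=U_{1n}/U_{1m}$ and $y=U_{2n}/U_{2m}$,

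$$Z_{mn}=\mathrm{Re}\big[\zeta_m\big(\bar x(y-x)+y(\bar x-\bar y)\big)\big].$$

It follows that

$$|\zeta_m||Z_{mn}|\le|U_{1m}U_{2n}-U_{2m}U_{1n}|\,\big(|U_{1m}U_{2n}|+|U_{2m}U_{1n}|\big).$$

Put $a_n=\mathrm{Im}(\lambda_n-z)^{-1}$. Then $|g'(\lambda_n)|\le C_fa_n$, and

$$\sum_{m,n}a_ma_n|U_{1m}U_{2n}-U_{2m}U_{1n}|^2=2\det A,\qquad \sum_{m,n}a_ma_n|U_{1m}U_{2n}|^2=A_{11}A_{22}.$$

Integrate the modulus of the third term against $|g'(\mu)|\,d\mu$ and apply (11), with moduli, from right to left. By Cauchy–Schwarz and (13), the result is at most

$$C_f\|\Phi\|\iint p_1p_2\sqrt{A_{11}A_{22}\det A}\;dv\le C_f\|\Phi\|\kappa_1\kappa_2 .$$

For each $\mu$, $c$ vanishes for at most one value of $t$. There $(\mathrm{Re}\,c)J$ extends continuously by zero, because $J$ is bounded. We may therefore integrate (15) in $t$. Since $\int|g'|=\|f'\|_1$, eq. (14) and Tonelli's theorem give

$$|M'(t_2)-M'(t_1)|\le C_f\|\Phi\|\kappa_1\kappa_2|t_2-t_1|.\qquad∎$$

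### E. Proof of the General Bound

Add the entries of $W$ one at a time. For $k<l$, condition on everything except $H_{kk}$, $H_{ll}$ and $W_{kl}$. Diagonal entries of $W$ added earlier only translate the densities. Taylor's formula about $h+\mathbb EW_{kl}$, together with (8), gives

$$|\mathbb EM(h+W_{kl})-M(h)|\le C_f\|\Phi\|\big(\kappa_k\kappa_l\mathrm{Var}\,W_{kl}+\sqrt{\kappa_k\kappa_l}\,|\mathbb EW_{kl}|\big).$$

For $k=l$, regard $T$ as a function of the $k$-th diagonal entry and put $M(h)=\int\Phi(T(v+h))p_k(v)\,dv$. By (9), $\int|\partial_v\Phi(T)|\,dv\le\|\Phi\|\|f'\|_1$. Hence $|M'|\le C_f\|\Phi\|\kappa_k$. Moving one derivative onto $p_k$ gives $|M''|\le C_f\|\Phi\|\kappa_k^2$. So the same inequality holds on the diagonal, and summing over $k\le l$ proves Theorem 2. ∎

In particular, take two Gaussian ensembles with parameters $(s,b)$ and $(s',b')$ whose diagonal variances are at least 1. Each is an independent perturbation of the ensemble with parameters $(\min(s,s'),b)$. Therefore

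$$|\mathbb E\Phi(T)-\mathbb E'\Phi(T)|\le C_f\|\Phi\|\sum_{k\le l,\,\alpha}\big(|s_{kl;\alpha}-s'_{kl;\alpha}|+|b_{kl;\alpha}-b'_{kl;\alpha}|\big).\tag{16}$$

## II. CONNECTION TO DYSON'S EQUATION AND THE CALOGERO HAMILTONIAN

By the Cauchy–Binet formula, the weights in (4) sum to 1 over $k<l$. Sum (4) over these pairs and add the translation identity

$$\Big(\sum_k\partial_{b_{kk}}\Big)^2\mathbb EF=\mathbb E\Big(\sum_n\partial_n\Big)^2F.$$

The mixed derivatives cancel on both sides. Since $\partial_{b_{kk}}^2\mathbb EF=2\partial_{s_{kk}}\mathbb EF$, what remains is (2) with $\gamma=0$. The dilation identity

$$\Big(2\sum s\,\partial_s+\sum b\,\partial_b\Big)\mathbb EF=\mathbb E\sum_n\lambda_n\partial_nF$$

supplies the terms containing $\gamma$. Thus the equation of [1] follows from one linear combination of the $N(N-1)/2$ equations (4).

The Calogero interaction is already present in each pair operator. With $r=|\lambda_m-\lambda_n|$,

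$$r^{\beta/2}\,\mathcal C_{mn}\,r^{-\beta/2}=-2\partial_m\partial_n-\frac{\beta(\beta-2)}{2r^2}.$$

## III. WHICH ENSEMBLES ARE BROWNIAN

Let $H=V+W$, where $V$ is diagonal with independent standard normal entries. Let $W$ be independent of $V$, with zero diagonal and independent centered Gaussian components of variance $w_{kl;\alpha}/N^2$. Write $H^\theta$ for the case in which all $w_{kl;\alpha}$ equal $\theta$. This is the Brownian, or Rosenzweig–Porter [14], ensemble at finite $\Lambda$.

**Theorem 3.** *Suppose $0\le w_{kl;\alpha}\le K$ with $K$ independent of $N$. Fix $E\in\mathbb R$ and $\theta\ge0$, and take $\eta=1/N$ in (5). As $N\to\infty$, the following are equivalent:*

*(a) $\mathbb Ee^{iT(H)}-\mathbb Ee^{iT(H^\theta)}\to0$ for every real $f\in C_c^\infty(\mathbb R)$;*

*(b) $N^{-2}\sum_{k<l,\,\alpha}|w_{kl;\alpha}-\theta|\to0$.*

For example, let $w_{kl;\alpha}=\theta/2$ for even $k-l$ and $3\theta/2$ for odd $k-l$, with $\theta>0$. Asymptotically, this ensemble has the same $\Lambda$ and the same row sums of variances as $H^\theta$. Yet its local statistics differ from those of every $H^{\theta'}$. So $\Lambda$ alone does not determine the statistics, although eq. (2) is correct. Theorem 3 also shows that, for comparison with $H^\theta$ in this class, the distance in (16) must tend to zero for the statistics to agree.

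The proof reads the profile from the variance of a Lorentzian count. For $L\ge1$ put

$$G=(H-E-iL/N)^{-1},\qquad X=N^{-1}\mathrm{tr}\,G,\qquad I=\mathrm{Im}\,X=\sum_n\frac{L}{N^2(\lambda_n-E)^2+L^2}.$$

For deterministic real $a_k$ with $|a_k|\le1$, we have (Appendix D)

$$\mathbb E\Big|N^{-1}\sum_ka_kG_{kk}\Big|^r\le C_r\qquad(r=1,2,\dots).\tag{17}$$

Let $w_{kl}=w_{lk}=\sum_\alpha w_{kl;\alpha}$, with $w_{kk}=0$, and let $d_k=N^{-1}\sum_lw_{kl}$. Define

$$D_j=\frac1N\sum_kd_k^j,\qquad D_3'=\frac1{N^2}\sum_{k,l}d_kw_{kl}d_l,\qquad q=\frac1{N^2}\sum_{k\ne l}\Big(w_{kl}^2+2\sum_\alpha w_{kl;\alpha}^2\Big).$$

With $\nu=\sqrt{\pi/2}\,e^{-E^2/2}$, we have (Appendix E)

$$2\,\mathrm{Var}\,I=\frac\nu L-\frac{\nu^2D_1}{L^2}+\frac{\nu^3D_2}{L^3}+\frac{\frac34\nu^2q+c_1D_3+c_2D_3'}{L^4}+O(L^{-5})+o(1).\tag{18}$$

The constants $c_1,c_2$ depend only on $E$. The $O$-term is uniform in $N$, and $o(1)$ refers to $N\to\infty$ at fixed $L$.

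*Proof of Theorem 3.* Eq. (16) shows that (b) implies (a).

Assume (a). Since $|T|\le C_fI$ at $L=1$, eq. (17) bounds all moments of $T$. Applying (a) to all real multiples of $f$ shows that subsequential limit laws of $T$ agree in the two ensembles. The two variances of $T$ therefore differ by $o(1)$.

The same is true for $I$ at each fixed $L$. To see this, cut off the Lorentzian smoothly at $N|\lambda-E|\approx\ell$. The discarded part lies between $0$ and $I$, and has mean $O(L/\ell)$ by (9). By (17), it tends to zero in $L^2$ as $\ell\to\infty$, uniformly in $N$.

Pass to any subsequence along which $D_1,D_2,D_3,D_3',q$ converge. Compare (18) for $H$ and $H^\theta$, letting first $N\to\infty$ and then $L\to\infty$. The orders $L^{-2}$ and $L^{-3}$ give $D_1\to\beta\theta$ and $D_2\to(\beta\theta)^2$. Hence $N^{-1}\sum_k(d_k-\beta\theta)^2\to0$.

Since the profile is bounded, $D_3$ and $D_3'$ then both tend to $(\beta\theta)^3$, as they do for $H^\theta$. The order $L^{-4}$ now gives $q\to\beta(\beta+2)\theta^2$. Consequently

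$$\frac1{N^2}\sum_{k\ne l}\Big[(w_{kl}-\beta\theta)^2+2\sum_\alpha(w_{kl;\alpha}-\theta)^2\Big]=q-2(\beta+2)\theta D_1+\beta(\beta+2)\theta^2+o(1)\to0 .$$

Cauchy–Schwarz gives (b). ∎

## IV. APPLICATION TO PHYSICAL PROBLEMS

### A. Anderson Hamiltonians

Let $H$ be a tight-binding Hamiltonian on $N$ sites, in any dimension, with independent site energies of a fixed regular density. By Theorem 2, adding independent centered hoppings of total variance $o(1)$ does not change the limit laws of the local spectrum. This covers nearest-neighbor hoppings of standard deviation $o(N^{-1/2})$ and all-to-all hoppings of standard deviation $o(N^{-1})$. No information about localization is used, so the conclusion also holds at a mobility edge.

### B. Number Variance

Ref. [1] discusses whether ensembles at finite $\Lambda$ can have a number variance with sub-Poissonian slope. Under the hypotheses of Theorem 2, at every scale $\eta$,

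$$\Big|\sqrt{1+\mathrm{Var}\,T(H+W)}-\sqrt{1+\mathrm{Var}\,T(H)}\Big|\le C_f\,\Lambda(W).\tag{19}$$

To prove this, note that changing a $2\times2$ block changes $T$ by at most $2\|f'\|_1$, by interlacing. Take $\Phi(x)=(x-a)^2$ and use the restricted suprema in each step of section I.E. If $y^2=1+\mathbb E(T-a)^2$, one step changes $y^2$ by at most $C_fy$ times the corresponding term of (6). It therefore changes $y$ by at most $C_f$ times that term. Summing the steps and minimizing over $a$ gives (19).

For the diagonal normal ensemble, with $\eta=L/N$ and $1\ll L\ll N$, one has $\mathrm{Var}\,T\sim(\nu/\pi)L\int f^2$. By (19), this Poissonian slope of the smoothed number variance persists whenever $\Lambda(W)=o(\sqrt L)$, for any profile and any laws of the entries.

## V. CONCLUSION

The equation of [1] is a consequence of finer identities, one for each off-diagonal element. When the diagonal is independent and regular, the parameter (6) bounds the effect on smooth local statistics of every independent perturbation with independent entries. It does not determine those statistics: in the class of Theorem 3, only asymptotically constant profiles are Brownian. We have not classified profiles for which $N^2s_{kl;\alpha}$ is unbounded off the diagonal.

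## APPENDIX A: PROOF OF EQS. (9) AND (11)

Schur's formula gives $(H-z)^{-1}_{jj}=(v_j-\sigma(z))^{-1}$. Here $\sigma$ is rational, does not depend on $v_j$, and has $\sigma'>0$ between its real poles. The spectral measure at site $j$ thus has mass $1/\sigma'(\mu)$ at each solution of $\sigma(\mu)=v_j$. Substituting $v_j=\sigma(\mu)$ on each interval between poles gives (9).

Now fix $v_1$. For almost every $v_2$, the eigenvalues with $U_{2n}\ne0$ avoid the spectra of $\hat H$ and of the matrix with site 2 removed. They are therefore simple, and $x=v_1-\Sigma_{11}(\lambda_n)\ne0$. The first row of the Schur complement gives $xU_{1n}+cU_{2n}=0$, so

$$\zeta_n=-\frac{\bar c}{x}\,|U_{2n}|^2.$$

Apply (9) with $j=2$, integrate over $v_1$, and put $x=|c|u$. Points with $c=0$ contribute nothing. This proves the version of (11) with moduli for $\Theta\ge0$, and the other versions whenever they converge absolutely. In (14), absolute convergence follows from the proof of the first bound in (8).

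## APPENDIX B: PROOF OF EQ. (12)

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$, and put $\tilde g(x+iy)=g(x)\chi(y/\eta)$. The norm $\|\Delta\tilde g\|_{L^1}$ does not depend on $E$ or $\eta$, and

$$T(H)=\frac1{2\pi}\int\Delta\tilde g(z)\,\log|\det(H-z)|\,d^2z .$$

On the hyperbola (10), for nonreal $z$, the function $u\det(H-z)$ is a nonzero polynomial in $u$ of degree at most two. The difference of $\log|\det(H-z)|$ at $u$ and $-u$ is the sum of $\log|(u-r)/(u+r)|$ over its roots $r$. For every complex $r$,

$$\int_0^\infty\Big|\log\Big|\frac{u-r}{u+r}\Big|\Big|\frac{du}u\le\int_0^\infty\log\frac{u+|r|}{\big|u-|r|\big|}\,\frac{du}u\le\frac{\pi^2}2 .$$

Hence (12) holds with $C_f=\frac\pi2\|\Delta\tilde g\|_{L^1}$.

## APPENDIX C: PROOF OF EQ. (13)

By Schur's formula, $A=\mathrm{Im}(\mathrm{diag}\,v-B)^{-1}$, where $B$ does not depend on $v$ and $\mathrm{Im}\,B>0$. Put

$$P=\det(\mathrm{diag}\,v-B),\qquad \delta=\det\mathrm{Im}\,B,\qquad \tau=\tfrac12\big(|B_{12}|^2+|B_{21}|^2\big).$$

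Then $\det A=\delta/|P|^2$, and Cramer's rule gives $|A_{12}|^2\le\tau/|P|^2$. Since $A_{11}A_{22}=\det A+|A_{12}|^2$, the integrand in (13) is at most $\sqrt{\delta(\delta+\tau)}\,|P|^{-2}$. Lemma 1 of [12] gives

$$\iint\frac{dv_1dv_2}{|P|^2}=\pi^2\Big[\delta^2+\delta\tau+\tfrac1{16}\big(|B_{12}|^2-|B_{21}|^2\big)^2\Big]^{-1/2},$$

and (13) follows.

## APPENDIX D: PROOF OF EQ. (17)

Only the independent standard normal diagonal is used here. For a set $S$ of $r$ sites, the corresponding block of $G$ is $G_S=(\mathrm{diag}\,v_S-B)^{-1}$, with $B$ independent of $v_S$ and $\mathrm{Im}\,B>0$.

Lemma 2 of [12] states that $\int\det(\mathrm{Im}\,G_S)\,dv_S\le\pi^r$. So the elementary symmetric functions $e_r$ of the eigenvalues of $\mathrm{Im}\,G/N$ have bounded means. These eigenvalues lie in $[0,1]$, so $I^r\le C_r\sum_{j\le r}e_j$. Thus $\mathbb EI^r\le C_r$.

Next, a standard Gaussian integral gives

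$$\det G_S=(i/\pi)^r\int_{\mathbb C^r}e^{-i\langle\phi,(\mathrm{diag}\,v_S-B)\phi\rangle}\,d\phi .$$

Averaging over $v_S$ produces the factor $\prod_ke^{-|\phi_k|^4/2}$, and the remaining exponential has modulus at most 1. Hence $|\mathbb E\det G_S|\le(\pi/2)^{r/2}$. For $\mathcal G=\mathrm{diag}(a)G/N$, it follows that $|\mathbb E\,e_r(\mathcal G)|\le C_r$.

We finish as in M. Riesz's proof of the conjugate function theorem. Let $x=\mathrm{tr}\,\mathcal G$. Then $|\mathrm{Im}\,x|\le I$, and $|\mathrm{tr}\,\mathcal G^j|\le\|\mathcal G\|_{HS}^j\le I^{j/2}$ for $j\ge2$. For even $r$,

$$|x|^r\le\mathrm{Re}\,x^r+C_r|x|^{r-1}I.$$

By Newton's identities, $x^r-r!\,e_r(\mathcal G)$ is a combination of products of traces $\mathrm{tr}\,\mathcal G^j$ of total degree $r$, each containing some $j\ge2$. Therefore

$$\mathbb E|x|^r\le C_r+C_r\sum_{j=1}^r\mathbb E\,|x|^{r-j}(1+I)^j .$$

The left side is finite, so Young's inequality gives (17) for even $r$, and hence for all $r$.

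## APPENDIX E: PROOF OF EQ. (18)

Let $\mathcal V(t)=2\,\mathrm{Var}\,I$ for the matrix $V+\sqrt t\,W$, $0\le t\le1$. We expand $\mathcal V$ about $t=0$.

**The remainder.** Gaussian integration by parts gives $\frac d{dt}\mathbb E\Psi=\mathbb E\mathcal D\Psi$, where

$$\mathcal D=\frac1{2N^2}\sum_{k,l}\big(w_{kl}\partial_{kl}\partial_{lk}+w'_{kl}\partial_{kl}^2\big),\qquad \partial_{kl}G_{ab}=-G_{ak}G_{lb}.$$

Here $w'_{kl}=w_{kl;1}-w_{kl;2}$, with $w_{kl;2}=0$ if $\beta=1$. The same differentiation rule holds for $G^*$.

Let $\Psi$ be a product of one or two factors $X$ or $\bar X$. Each term of $\mathcal D^j\Psi$ is a sum over the trace indices and $j$ new pairs $(k,l)$. Every index carries a factor $1/N$, and every pair carries one weight $w_{kl}$ or $w'_{kl}$. Every index occurs twice among the resolvent entries, so these entries decompose into cycles.

The two derivatives belonging to one pair are adjacent at most once in the chains of resolvents, since each chain begins and ends at its trace index. So at most one index of each pair forms a cycle of length one. At least $j$ indices therefore lie on longer cycles.

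Sum first over the cycles of length one. Each gives $X$, $\bar X$, or a factor attached to its partner $l$ of modulus at most

$$\omega_l=1+\Big|\frac1N\sum_kw_{kl}G_{kk}\Big|+\Big|\frac1N\sum_kw'_{kl}G_{kk}\Big| .$$

Bound the remaining weights by $2K$. Ward's identity gives

$$\frac1{N^2}\sum_{l,k}\omega_l^2|G_{lk}|^2=\frac1{N^2}\sum_{l,k}\omega_l^2|G_{kl}|^2=\frac{\Omega}{L},\qquad \Omega=\frac1N\sum_l\omega_l^2\,\mathrm{Im}\,G_{ll}.$$

The trace of a product of two or more matrices is bounded by the product of their Hilbert–Schmidt norms. So a cycle of length $r\ge2$ contributes at most $(\Omega/L)^{r/2}$, and

$$|\mathcal D^j\Psi|\le C_{j,K}\,L^{-j/2}(1+|X|)^2(1+\Omega)^{j+1}.$$

All moments of $\Omega$ are bounded. Indeed, Jensen's inequality gives $\Omega^r\le I^{r-1}N^{-1}\sum_l\omega_l^{2r}\,\mathrm{Im}\,G_{ll}$. Changing $V_{ll}$ changes $G$ by a rank-one matrix of norm at most $2N$, so it changes $I$ and $\omega_l$ by at most a constant. The average of $\mathrm{Im}\,G_{ll}$ over $V_{ll}$ is bounded by (9). By (17), then,

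$$\mathbb E\Omega^r\le C\max_l\mathbb E\,(1+I)^{r-1}\omega_l^{2r}\le C_{r,K}.$$

Leibniz's rule now gives $|\mathcal V^{(10)}(t)|\le C_KL^{-5}$. It remains to evaluate the Taylor polynomial of degree 9.

**The coefficients.** Put $y_k=(N(V_{kk}-E)-iL)^{-1}$, $y=\mathrm{diag}(y_k)$ and $\xi=NW$. The term of $X$ of order $r$ in $W$ is

$$X_r=(-1)^r\,\mathrm{tr}\,y(\xi y)^r,$$

a sum over closed walks of length $r$. We have $2\,\mathrm{Var}\,I=\mathrm{Cov}(X,\bar X)-\mathrm{Re}\,\mathrm{Cov}(X,X)$, with bilinear covariance. So the coefficient of $t^j$ is a sum over pairs of closed walks of total length $2j$.

Each site contributes a factor of order $1/N$. Write $[a,b]=\lim_N N\,\mathbb E\,y_k^a\bar y_k^{\,b}$. Then $[1,0]=m$ is the Stieltjes transform of the normal density at $E+i0$, so $\mathrm{Im}\,m=\nu$. For $a+b\ge2$, dominated convergence gives

$$[a,b]=\frac\nu\pi\,L^{1-a-b}\int(x-i)^{-a}(x+i)^{-b}\,dx .$$

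In particular $[a,0]=0$ for $a\ge2$, and

$$[1,1]=\frac\nu L,\qquad[2,1]=\frac{i\nu}{2L^2},\qquad[2,2]=\frac\nu{2L^3},\qquad[3,1]=-\frac\nu{4L^3}.$$

Walks with no common site are independent and do not contribute. For walks with a common site, the subtracted products of means have more site factors than free indices, so they sum to $O(1/N)$. In $\mathrm{Cov}(X,X)$, a common site gives $[a,0]=0$. Only the joint means in $\mathrm{Cov}(X,\bar X)$ survive.

Suppose the two walks visit $n$ sites in all. Their union is connected and each bond must be used at least twice, so $n\le j+1$. There are $2j+2$ factors $y$ or $\bar y$. Each shape therefore contributes $L^{n-2j-2}$ times a bounded average of moments of $\xi$, up to $o(1)$. This is $O(L^{-5})$ except in the five cases below, where we use $X_0=\sum_ky_k$, $X_1=0$ and $X_2=\sum_{k\ne l}|\xi_{kl}|^2y_k^2y_l$.

1. **$(j,n)=(0,1)$.** The contribution is $[1,1]=\nu/L$.

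2. **$(j,n)=(1,2)$.** Pairing $X_2$ with $\bar X_0$, and adding the conjugate, gives
$$2\,\mathrm{Re}([2,1]m)\,D_1=-\nu^2D_1/L^2.$$

3. **$(j,n)=(2,3)$.** The graph is a path with two bonds. Since $[2,0]=0$, both walks must start at its center. Pairing $X_4$ with $\bar X_0$, its conjugate, and $X_2$ with $\bar X_2$ gives
$$\big(2\,\mathrm{Re}([3,1]m^2)+[2,2]|m|^2\big)D_2=\nu^3D_2/L^3.$$

4. **$(j,n)=(2,2)$.** The pairing of $X_4$ with $\bar X_0$ leaves a factor $[2,0]$ or $[3,0]$ and vanishes. Since $\mathbb E|\xi_{kl}|^4=w_{kl}^2+2\sum_\alpha w_{kl;\alpha}^2$, pairing $X_2$ with $\bar X_2$ gives
$$\big([2,2][1,1]+|[2,1]|^2\big)q=\tfrac34\nu^2q/L^4.$$

5. **$(j,n)=(3,4)$.** The graph is a star or a path with three bonds, each crossed once in each direction. The contribution is $(c_1D_3+c_2D_3')/L^4$, with $c_1,c_2$ depending only on $m$.

Dropping the restriction that the sites be distinct changes these averages by $O(1/N)$. Adding the five contributions and the remainder proves (18).
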